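\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Negative Controls for a Misreported Treatment: Unobserved Confounding with Unknown Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative control methods adjust for unobserved confounding on the premise that the treatment is recorded correctly. When it is not, they can reverse the sign of the effect. \citet{singh} asked how to account for such error. I show that the same two negative controls can correct both problems, without validation data, a second measurement, or knowledge of the error distribution. Two conditions suffice: the negative control treatment is relevant for the treatment as well as the confounder, and every reporting mechanism that the analyst admits is invertible. Treatment and confounder may take values in any Polish spaces, and the dose response may have any shape. With finitely many doses, both conditions are necessary in a precise sense, and unknown misreporting can be corrected exactly when known misreporting can. Under further conditions, identification extends to reports that are never exact and to misreporting that depends on the unobserved confounder. A kernel estimator attains finite sample uniform rates. For finitely many doses it needs no eigenvalue gap, and its rate is minimax optimal even among estimators that see the true treatment.
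\end{abstract}

\section{Introduction}

\textit{Correct measurement of the treatment} is a standing assumption in the theory of negative controls. That theory recovers the effect of a treatment $D$ on an outcome $Y$ despite an unobserved confounder $U$. It uses a negative control treatment $Z$, which does not directly affect $Y$, and a negative control outcome $W$, which neither $D$ nor $Z$ affects. Any association between $Z$ and $Y$ that survives conditioning on $D$ is attributed to $U$. If the analyst can condition only on a report $R$ of $D$, the path $Z\to D\to Y$ stays open, and part of the causal effect is mistaken for confounding. The damage goes beyond attenuation. In the example of Section~\ref{sec:example}, a 10\% error rate turns an effect of $1$ into an estimand of $-0.46$.

The case study of \citet{singh} shows how the problem arises. It estimates the effect of cigarettes smoked per day on birth weight, with negative controls for household income, and finds a curve that rises before it falls. The reported doses pile up at multiples of ten. Singh names misreporting as a possible explanation and leaves its correction as an open question.

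This paper answers that question. The method replaces the confounding bridge by a family of bridges, one for each function of the report. Their partial means form an operator that is free of confounding and is similar to multiplication by the dose response. The contributions are of three kinds.

{\bf Conceptual.} I identify the dose response when neither the treatment nor the confounder is observed (Theorem~\ref{thm:id}). Given a relevance condition on $Z$, it is enough to know, for example, that at least 51\% of subjects at each dose report truthfully. The reports of the others may follow any distribution. Effects may be heterogeneous, nonmonotone, or null. With finitely many doses, I prove that both conditions are necessary if identification is to hold for all outcome distributions (Theorem~\ref{thm:necessary}). I then treat continuous reports that are never exact (Theorem~\ref{thm:never}) and reporting behavior that varies with $U$ (Theorem~\ref{thm:differential}).

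{\bf Algorithmic.} The estimator reweights the sample by a function of $Z$ until it resembles one arm of a randomized trial. Its loss has a closed form in kernel matrices. It has one ridge penalty, which is set by an explicit formula.

{\bf Statistical.} I prove a finite sample bound in $\sup$ norm (Theorem~\ref{thm:rate}). For finitely many doses it holds uniformly across the causal null, where the reporting mechanism itself need not be identified. A matching lower bound applies even when the treatment is observed (Theorem~\ref{thm:lower}).

Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:problem} treats identification, Section~\ref{sec:algorithm} defines the estimator, and Section~\ref{sec:consistency} analyzes it. Section~\ref{sec:example} works through an example and Section~\ref{sec:conclusion} closes. The appendices contain the proofs.

\section{Related work}\label{sec:related}

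Nonparametric identification with two negative controls is due to \citet{miao}; see also \citet{deaner18}, \citet{kallus}, and \citet{cui}. \citet{singh}, \citet{mastouri}, and \citet{bozkurt} give kernel estimators of the dose response, and \citet{ham} give confidence bands. All of these observe the treatment. \citet{guo} study a hidden outcome.

The closest causal model is that of \citet{tien}, who assumes that $Z$ is complete for $(D,U)$ and solves $\E[Y-h(D,W)|Z]=0$. Tien observes $D$ and uses the additional relevance to tolerate a second confounder. I borrow the idea of conditioning on $Z$ alone and use it to handle misreporting. My relevance condition concerns only a linear functional of the solution, as in \citet{severini}.

Without unobserved confounding, instruments identify the effect of a misclassified treatment \citep{mahajan,lewbel,hu}. Diagonalizing an observable operator is the method of \citet{hu} and \citet{hs}, and I build on it. \citet{zhou} develop the semiparametric theory for a hidden binary treatment, assuming no unobserved confounding and excluding the causal null. \citet{huang} estimate an unconfounded dose response under classical error. With a valid instrument and an endogenous misclassified binary treatment, \citet{ura} gives bounds, and \citet{ditraglia} obtain point identification in an additive model under higher moment restrictions. Here $Z$ is itself confounded and the outcome model is nonseparable.

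One could instead regard $(D,U)$ as a single latent variable measured by $Y$, $(R,W)$, and $Z$, following \citet{allman}, \citet{kuroki}, and \citet{deaner22}. That route forbids an effect of $W$ on $Y$ and requires the outcome distribution to distinguish all pairs $(d,u)$. Theorem~\ref{thm:id} needs neither restriction, because it averages over $U$ before diagonalizing.

Lower bounds on the share of truthful reports come from the partial identification literature \citep{horowitz,molinari}. Families of matrices that remain nonsingular when rows are exchanged appear in \citet{sznajder}. The moment recursion behind Theorem~\ref{thm:differential} is a matrix version of an idea in \citet{mazaheri}.

\section{Learning problem}\label{sec:problem}

\subsection{Doses and reports}

All variables take values in Polish spaces, and all functions are measurable. The analyst observes $O=(Y,R,Z,W)$. The dose $D\in\cD$ and the confounder $U$ are unobserved. The report takes values in $\cR$, and $\cR=\cD$ unless stated otherwise. When $\cD$ is finite, every dose is assumed to have positive probability. I suppress covariates; the identification results apply within covariate strata, and reporting behavior may differ between strata.

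The target is the dose response $\theta_0(d)=\E[Y^{(d)}]$. For a function $g(\cdot,w)$, write $\bar g=\int g(\cdot,w)\,\mathrm{d}\P(w)$ for its partial mean. For a measure $\nu$, write $\nu(\psi)=\int\psi\,\mathrm{d}\nu$. A Markov kernel $Q$ has rows $Q_d$ and acts by $Q\psi(d)=Q_d(\psi)$. On a function of $(r,w)$, it acts on $r$.

\begin{assumption}[Negative controls]\label{a:nc}
Assume
\begin{enumerate}
\item $Y^{(d)}=y(d,\varepsilon)$ for a random element $\varepsilon$ and a function $|y|\le1$, and $Y=Y^{(D)}$.
\item $(\varepsilon,W)\indep(D,Z)\mid U$.
\item Some bounded $h_0$ satisfies $\E[Y^{(d)}-h_0(d,W)|U=u]=0$ for all $(d,u)$.
\end{enumerate}
\end{assumption}

This is the usual model, with the confounding bridge $h_0$ in its latent form \citep{kallus}. It allows $Z$ to affect $D$. Since $\varepsilon$ may include $W$, it also allows $W$ to affect $Y$. It implies
\begin{equation}\label{eq:basic}
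\theta_0=\bar h_0,\qquad \E[Y-h_0(D,W)|D,Z]=0.
\end{equation}

\begin{assumption}[Reports]\label{a:report}
Given $(\varepsilon,W,U,Z,D)$, the report has law $Q_D$. The kernel $Q$ is unknown, but each row $Q_d$ belongs to a known set $\cQ_d$ of probability measures.
\end{assumption}

Let $\cQ$ be the set of all Markov kernels with rows in these sets. Call $Q$ \textit{invertible} if $QQ^{-1}=Q^{-1}Q=I$ for a signed kernel $Q^{-1}$ whose rows have uniformly bounded total variation. In both of the following examples, every member of $\cQ$ is invertible.
\begin{enumerate}
\item \textit{Truthful majority.} Let $\cQ_d=\{\nu:\nu(\{d\})\ge p\}$ with $p>1/2$. Then $Q=pI+(1-p)K$ for a Markov kernel $K$, and a Neumann series gives the inverse.
\item \textit{Errors in one direction.} Let $\cD$ be finite and ordered. Each dose is reported truthfully with positive probability, and errors only move down the order. Then $Q$ is triangular. The numerical order describes underreporting, and an order by roundness describes heaping.
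\end{enumerate}

\begin{assumption}[Relevance]\label{a:rel}
For bounded $g$, if $\E[g(D,W)|Z]=0$ almost surely, then $\bar g(D)=0$ almost surely.
\end{assumption}

Assumption~\ref{a:rel} holds if $Z$ is complete for $(D,U)$ and there is overlap, in the sense that $\P_D\otimes\P_U\ll\P_{D,U}$. Indeed, $\E[g(d,W)|U=u]$ then vanishes for $\P_D\otimes\P_U$-almost every $(d,u)$, and its integral over $u$ is $\bar g(d)$. The assumption asks for more than the usual completeness for $U$ given $D$, since $Z$ must also move the dose. If $\cD$ is finite and $Q$ is invertible, substituting $g=Qh$ shows that it is equivalent to the same statement with $R$ in place of $D$. It is then a property of the observed distribution.

\subsection{Identification}

\begin{definition}[Bridge pair]
Bounded functions $(\psi,h)$ form a bridge pair if
\begin{equation}\label{eq:pair}
\E[Y\psi(R)-h(R,W)|Z]=0.
\end{equation}
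\end{definition}

Equation~\eqref{eq:pair} is linear and involves only observed variables. The next lemma connects it to the target.

\begin{lemma}[Partial means of bridge pairs]\label{lem:pair}
Suppose Assumptions~\ref{a:nc} and~\ref{a:report} hold.
\begin{enumerate}
\item If bounded $(\psi,h)$ satisfy $Qh=h_0\,Q\psi$, then they form a bridge pair.
\item Under Assumption~\ref{a:rel}, every bridge pair satisfies $Q_d(\bar h)=\theta_0(d)\,Q_d(\psi)$ for $\P_D$-almost every $d$.
\end{enumerate}
\end{lemma}

Call two models \textit{equivalent} if they give the same law to $O$. Their confounders may take values in different spaces. In products of operators, $\theta_0$ denotes multiplication by $\theta_0$.

\begin{theorem}[Identification with unknown misreporting]\label{thm:id}
Suppose Assumptions~\ref{a:nc}--\ref{a:rel} hold and every member of $\cQ$ is invertible.
\begin{enumerate}
\item Any equivalent model satisfying Assumptions~\ref{a:nc} and~\ref{a:report} has the same dose response, $\P_D$-almost everywhere.
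\item Let $\cD$ be finite. For each $k\in\cD$, equation~\eqref{eq:pair} with $\psi=1_{\{k\}}$ has a solution $h_k$. For any choice of solutions, the matrix $\Theta_{jk}=\bar h_k(j)$ satisfies
$$\Theta=Q^{-1}\theta_0Q.$$
Moreover, $\theta_0(d)$ is the unique eigenvalue of $\Theta$ with a left eigenvector in $\cQ_d$.
\item If $\theta_0$ is one-to-one, any equivalent model satisfying Assumptions~\ref{a:nc}--\ref{a:rel} has the same law of $(Y,D,Z,W)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:id}. No existence assumption is added to the usual bridge $h_0$. Parts 1 and 2 allow repeated eigenvalues, so they do not depend on recovering $Q$. When part 3 applies, every estimand identified from correctly recorded data remains identified, including the conditional dose response of \citet{singh}.

For continuous doses a truthful minority can suffice. The proof also gives part 1 when the kernels of the two models are invertible and each of their rows has exactly one atom, located at the true dose. The mass of that atom may be small and unknown.

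\subsection{Necessity}

\begin{theorem}[Necessity of both conditions]\label{thm:necessary}
Let $\cD$ be finite.
\begin{enumerate}
\item If $Q\in\cQ$ is singular, there are two equivalent models that satisfy Assumptions~\ref{a:nc}--\ref{a:rel} with this same $Q$ and have different dose responses.
\item Fix a law of $(U,Z,D,W)$ with $W\indep(D,Z)\mid U$ that violates Assumption~\ref{a:rel}. Suppose $\P(W\in\cdot\,|U=u)\ge\kappa\rho(\cdot)$ for all $u$, for some $\kappa>0$ and probability measure $\rho$. Then there is a dose $d_*$ with the following property. For every $t\in(0,1)$, this law extends to a model satisfying Assumption~\ref{a:nc}, with reports drawn from
$$Q_d=(1-t)\delta_d+t\delta_{d_*},$$
that is equivalent to a model with no misreporting and a different dose response at $d_*$. The second model satisfies Assumption~\ref{a:nc} with the same $U$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:necessary}. For finitely many doses, under Assumptions~\ref{a:nc}--\ref{a:rel}, three statements are therefore equivalent:
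\begin{enumerate}
\item[(i)] the dose response is always identified when $Q\in\cQ$ is unknown;
\item[(ii)] it is always identified when $Q\in\cQ$ is known;
\item[(iii)] every $Q\in\cQ$ is invertible.
\end{enumerate}
Likewise, consider the truthful majority class with $p<1$ and a design satisfying the bound involving $\kappa$. The dose response is identified for all outcome distributions and all $Q\in\cQ$ if and only if Assumption~\ref{a:rel} holds.

The textbook design fails this condition. Suppose $U$, $Z$, and $W$ have the same finite number of values and the matrices $\P(W=w,D=d|Z=z)$ are nonsingular for each $d$. Set $g(d_1,\cdot)=1$, solve for $g(d_2,\cdot)$ so that $\E[g(D,W)|Z]=0$, and set $g=0$ at the other doses. Then $\bar g(d_1)=1$. Correcting misreporting in general requires more variation in $Z$ than correcting confounding alone.

\subsection{Further kinds of misreporting}

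A continuous report may never equal the dose. Then $Q$ typically smooths and has no bounded inverse, but Lemma~\ref{lem:pair} still applies. Let $\mathcal C^t$ consist of the bounded functions $g(d,w)$ with $t$ derivatives in $d$ that are continuous in $d$ and uniformly bounded.

\begin{theorem}[Reports that are never exact]\label{thm:never}
Consider models satisfying Assumptions~\ref{a:nc}--\ref{a:rel} in which $D$ has support $\cD=[0,1]$. The dose response is identified within each of the following classes.
\begin{enumerate}
\item \textit{Underreporting.} $Q_d$ consists of an atom at zero and a density $k(d,\cdot)$ on $(0,d)$. The function $k$ is continuously differentiable on $\{0\le r\le d\le1\}$, $k(d,d)>0$, and $h_0\in\mathcal C^1$.
\item \textit{Unbiased reporting.} $\cR$ is a compact interval, $Q_d$ has mean $d$, and $d\mapsto Q_d$ is continuous in total variation. For some integer $t\ge1$, every $g\in\mathcal C^t$ equals $Qh$ for a bounded $h$, and $h_0\in\mathcal C^{t+1}$. The derivative of $\theta_0$ never vanishes.
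\end{enumerate}
\end{theorem}

Part 1 permits nonmonotone curves. For an example of part 2, take additive noise with a centered, compactly supported density whose characteristic function has modulus at least a constant times $(1+|s|)^{1-t}$. Extension to $\mathbb R$ followed by Fourier division gives a right inverse of $Q$ from the Sobolev space $H^t$ to $H^1$. The analyst need not know that the noise is additive.

Finally, reporting behavior may depend on the confounder. For instance, mothers with different incomes may misreport differently. The report is then associated with $Y$, $Z$, and $W$ even given the dose. Let $m(d,u)=\E[Y^{(d)}|U=u]$.

\begin{theorem}[Misreporting that depends on the confounder]\label{thm:differential}
Let $\cD$ be finite, each $\cQ_d$ compact, and every member of $\cQ$ invertible. Consider models satisfying parts 1 and 2 of Assumption~\ref{a:nc} and the following conditions.
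\begin{enumerate}
\item Given $(\varepsilon,W,U,Z,D)$, the report has law $Q^U_D$, where $Q^u\in\cQ$ for each $u$.
\item $\varepsilon\indep W\mid U$, $Z$ is complete for $(D,U)$, and $\P(D=d|U)>0$ for every $d$.
\item For each monomial $p$ in the entries of $\Theta^u=(Q^u)^{-1}m(\cdot,u)Q^u$, some bounded $a_p$ satisfies $\E[a_p(W)|U]=p(\Theta^U)$.
\end{enumerate}
Within this class, the law of the vector $\{m(d,U)\}_{d\in\cD}$ is identified. In particular, so is its mean $\theta_0$.
\end{theorem}

Condition 3 is automatic when $U$ is finite and the laws of $W$ given $U$ are linearly independent. It also holds when $W$ equals a scalar $U$ plus standard Laplace noise and $(Q^u,m(\cdot,u))$ has two bounded continuous derivatives in $u$. In that case take $a_p=F-\partial^2F$ with $F(u)=p(\Theta^u)$. Appendix~\ref{app:further} proves both theorems.

\section{Algorithm}\label{sec:algorithm}

\subsection{RKHS construction}

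I return to Assumption~\ref{a:report}. Let $\cH_R,\cH_W,\cH_Z$ be reproducing kernel Hilbert spaces (RKHSs), and denote each feature map by $\phi$.

\begin{assumption}[Kernels]\label{a:kernel}
The kernels $k_R,k_W,k_Z$ are continuous and bounded by one.
\end{assumption}

Let $\mu_\nu=\int\phi(r)\,\mathrm d\nu(r)$ and $\mu_W=\E[\phi(W)]$. In the space $\mathcal G=(\cH_R\otimes\cH_W)\oplus\cH_R$, define
$$
\Phi=\big(\phi(R)\otimes\phi(W),\;Y\phi(R)\big),\qquad
\tau(\nu,\lambda)=\big(\mu_\nu\otimes\mu_W,\;\lambda\mu_\nu\big).
$$
Imagine a trial arm that assigns dose $d$ to everyone. Its reports have law $Q_d$ and are independent of $(Y,W)$. The mean of $\Phi$ in that arm is therefore $\tau_d:=\tau(Q_d,\theta_0(d))$.

\subsection{Loss and closed form}

The estimator searches for signed weights $q(Z)$ that reproduce such an arm. Define $S:\cH_Z\to\mathcal G$ by $Sq=\E[q(Z)\Phi]$. For $\xi>0$, let
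\begin{equation}\label{eq:loss}
\Delta(\nu,\lambda)^2=\min_{q\in\cH_Z}\;\|Sq-\tau(\nu,\lambda)\|^2+\xi\|q\|^2.
\end{equation}
Kernel estimators of the treatment bridge also match mean embeddings \citep{kallus,bozkurt}. The difference here is that the target is unknown and is estimated along with the weights. Given $n$ independent observations, define $\hat\Delta$ by replacing $S$ and $\mu_W$ with sample averages.

\begin{algorithm}[Dose response from reported doses]\label{alg:main}
Let $\mathbf K_{RR},\mathbf K_{WW},\mathbf K_{ZZ}$ be the kernel matrices, $\mathbf Y$ the outcome vector, and $\odot$ the elementwise product.
\begin{enumerate}
\item Compute $\mathbf G=\mathbf K_{RR}\odot(\mathbf K_{WW}+\mathbf Y\mathbf Y^\top)$ and $\mathbf M=\mathbf K_{ZZ}(\mathbf G\mathbf K_{ZZ}+n^2\xi\mathbf I)^{-1}$.
\item With $\mathbf v=\{\mu_\nu(r_i)\}_{i\le n}\odot(n^{-1}\mathbf K_{WW}\mathbf 1+\lambda\mathbf Y)$, evaluate
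$$\hat\Delta(\nu,\lambda)^2=\|\mu_\nu\|^2\big(n^{-2}\mathbf 1^\top\mathbf K_{WW}\mathbf 1+\lambda^2\big)-\mathbf v^\top\mathbf M\mathbf v.$$
\item For each $d$, choose $(\hat\nu_d,\hat\theta(d))\in\cQ_d\times[-1,1]$ at which $\hat\Delta$ is within $\sqrt\xi$ of its infimum over that set.
\end{enumerate}
\end{algorithm}

Appendix~\ref{app:alg} derives the formula. Since $\hat\Delta$ is 1-Lipschitz in $\lambda$, a grid of mesh $\sqrt\xi$ suffices. For finitely many doses and polyhedral $\cQ_d$, each grid point requires one convex quadratic program.

\section{Consistency}\label{sec:consistency}

\subsection{Uniform rate}

By Lemma~\ref{lem:pair}, a bridge pair with $\nu(\bar h-\lambda\psi)\ne0$ refutes the candidate $(\nu,\lambda)$. A rate follows if wrong candidates are refuted by pairs of bounded norm.

\begin{assumption}[Smooth bridge pairs]\label{a:smooth}
There are $B<\infty$ and $\alpha\ge1$ such that, for every $d$, $\nu\in\cQ_d$, and $\lambda\in[-1,1]$, some bridge pair with $\|(h,\psi)\|_{\mathcal G}\le B$ satisfies $|\nu(\bar h-\lambda\psi)|\ge|\lambda-\theta_0(d)|^\alpha$.
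\end{assumption}

This property follows from smoothness of $h_0$ and conditions on the reports.

\begin{proposition}[Primitive conditions]\label{prop:primitive}
Under Assumptions~\ref{a:nc}, \ref{a:report}, and~\ref{a:kernel}, Assumption~\ref{a:smooth} holds in each case below.
\begin{enumerate}
\item \textit{Finitely many doses.} $k_R$ is the indicator kernel, $\|h_0(d,\cdot)\|_{\cH_W}\le B_0$ for all $d$, and every member of $\cQ$ has smallest singular value at least $\sigma>0$. Then $\alpha=1$ and $B=\sigma^{-1}(1+B_0^2)^{1/2}$.
\item \textit{A truthful fraction.} $\cD=[0,1]$, $\cH_R=H^1$, $h_0\in H^1\otimes\cH_W$, and $\theta_0$ is Lipschitz. Each $\nu\in\cQ_d$ consists of an atom at $d$ of mass at least $p_0>0$ and a density bounded by $M$. The true $Q$ is invertible, and its atom mass and density are uniformly Lipschitz in $d$. Then $\alpha=3/2$.
\item \textit{Unbiased reports.} Condition 2 of Theorem~\ref{thm:never} holds and every $\nu\in\cQ_d$ has mean $d$. The kernel $Q$ has a bounded linear right inverse $J:H^t\to\cH_R$, and $h_0\in H^t\otimes\cH_W$. The space $\cH_R$ contains the affine functions and $\cH_W$ contains the constants. Then $\alpha=1$.
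\end{enumerate}
\end{proposition}

The strength of the negative control treatment enters through $\Delta_*(\xi)=\sup_d\Delta(Q_d,\theta_0(d))$, which is the cost of imitating the true trial arms.

\begin{theorem}[Uniform consistency]\label{thm:rate}
Suppose Assumptions~\ref{a:nc}, \ref{a:report}, \ref{a:kernel}, and~\ref{a:smooth} hold. Let $\eta\in(0,1)$ and $\xi\ge\xi_n:=2\{1+\sqrt{2\log(2/\eta)}\}^2/n$. With probability at least $1-\eta$,
\begin{equation}\label{eq:rate}
\|\hat\theta-\theta_0\|_\infty\le\Big[B\big\{4\Delta_*(\xi)+5\sqrt\xi\big\}\Big]^{1/\alpha}.
\end{equation}
\begin{enumerate}
\item Suppose also that Assumption~\ref{a:rel} holds, $\cH_Z$ is dense in $L_2(\P_Z)$, $\cD$ is compact and is the support of $D$, and $d\mapsto\tau_d$ is continuous. Then $\Delta_*(\xi)\to0$ as $\xi\to0$. Hence $\hat\theta$ is uniformly consistent if $\xi\to0$ and $n\xi\to\infty$.
\item Suppose $\Delta_*(\xi)\le\zeta\xi^{\beta/2}$ for all $\xi\le1$, where $\beta\in(0,1]$. With $\xi=\xi_n$, the bound~\eqref{eq:rate} is of order $n^{-\beta/(2\alpha)}$.
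\end{enumerate}
\end{theorem}

See Appendix~\ref{app:rate}. The penalty $\xi_n$ does not depend on $(B,\alpha,\beta,\zeta)$.

The hypothesis in part 2 is a source condition. For finitely many doses, it holds with $\beta=1$ if for each $d$ some $q\in\cH_Z$ satisfies $\E[q(Z)|D,U]=1\{D=d\}/\P(D=d|U)$, since then $Sq=\tau_d$. The rate is then $n^{-1/2}$.

For continuous doses, suppose $d\mapsto\tau_d$ is H\"older of order $1/2$. Suppose also that weights of norm $O(\ell^{-s})$ can turn the law of $(D,U)$ into $\pi\otimes\P_U$, where $\pi$ is a probability measure supported within $\ell$ of any given dose. Then $\Delta_*(\xi)^2=O(\ell+\xi\ell^{-2s})$, and optimizing over $\ell$ gives $\beta=1/(2s+1)$.

\subsection{Lower bound}

\begin{theorem}[Optimality for finitely many doses]\label{thm:lower}
Fix $\beta\in(0,1]$. Let $D$ and $W$ be binary, let $Z$ take four values, and use indicator kernels. Consider the models that satisfy Assumptions~\ref{a:nc} and~\ref{a:rel} with $R=D$, $\max_d\|h_0(d,\cdot)\|\le1$, and $\Delta_*(\xi)\le5\xi^{\beta/2}$ for $\xi\le1$. For every $n$ and every estimator $\tilde\theta$, one of these models has
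$$\P\big(\|\tilde\theta-\theta_0\|_\infty\ge n^{-\beta/2}/128\big)\ge2/5.$$
\end{theorem}

Thus, over the class defined by the source condition, unknown misreporting does not change the minimax exponent. I do not claim that the rates for continuous doses are optimal.

\section{Example}\label{sec:example}

The following population calculation compares the standard estimand with Theorem~\ref{thm:id}. All variables take values $\pm1$. Let $U$ and $Z_2$ be independent fair signs. Generate the other variables in order, with conditional means given their predecessors equal to
$$
Z_1:\ 0.2U,\qquad W:\ 0.5U,\qquad D:\ 0.4U+0.4Z_1+0.1Z_2,\qquad Y:\ 0.5D+0.25U,\qquad R:\ 0.8D.
$$
The effect $\theta_0(1)-\theta_0(-1)$ is $1$, and 10\% of the reports are wrong.

The pair $(Z_1,W)$ satisfies the usual assumptions for the true treatment. Suppose an analyst uses it with $R$ in place of $D$. Write $\rho=0.8$, $a=0.2$, and $b=0.48$, so that $\E[U|Z_1]=aZ_1$, $\E[D|Z_1]=bZ_1$, and $\E[UD|Z_1]=b$. At $R=1$, the bridge equation for the partial mean $\theta^\dagger$ and a slope $s$ is
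$$
\tfrac12(bz+\rho)=\theta^\dagger(1+\rho bz)+s(az+\rho b),\qquad z=\pm1.
$$
It has a unique solution. By symmetry, the analyst's effect is
$$
2\theta^\dagger=\frac{\rho(a-b^2)}{a-\rho^2b^2}\approx-0.46.
$$

Now use $Z=(Z_1,Z_2)$. If $\E[f(D,U)|Z]=0$, differencing in $Z_2$ gives $\E[f(1,U)-f(-1,U)|Z_1]=0$. Since $Z_1$ is complete for $U$, $f$ does not depend on $d$, and then $f=0$. So Assumption~\ref{a:rel} holds. Ordering the doses as $(1,-1)$, the identified matrix is
$$
\Theta=\frac1{80}\begin{pmatrix}41&9\\-9&-41\end{pmatrix}.
$$
Its eigenvalues are $1/2$ and $-1/2$, with left eigenvectors $(0.9,0.1)$ and $(0.1,0.9)$. A truthful majority assigns them to the doses $1$ and $-1$, which recovers the effect.

\section{Conclusion}\label{sec:conclusion}

One pair of negative controls can remove both unobserved confounding and unknown misreporting. With finitely many doses, the conditions for doing so are exact, and a kernel estimator attains the minimax rate. For the smoking study, the results separate two situations. Occasional rounding can be corrected if parental education satisfies Assumption~\ref{a:rel}. Universal rounding makes $Q$ singular and cannot be corrected in general. Assumption~\ref{a:rel} is demanding when there are many doses, and I have not reanalyzed those data. Reports that depend directly on $Z$ or $Y$ lie outside the theory. Confidence bands, and estimation under Theorem~\ref{thm:differential}, remain to be developed.

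\appendix

\section{Identification proof}\label{app:id}

Throughout the appendices, a prime marks an object of a second, equivalent model. Equivalent models have the same bridge pairs and the same partial means.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put $g=h_0\,Q\psi-Qh$. By Assumption~\ref{a:report} and then~\eqref{eq:basic},
$$
\E[Y\psi(R)-h(R,W)|Z]=\E[Y\,Q\psi(D)-Qh(D,W)|Z]=\E[g(D,W)|Z].
$$
Part 1 is the case $g=0$. For part 2, apply Assumption~\ref{a:rel} and note that $\bar g=\theta_0\,Q\psi-Q\bar h$.
\end{proof}

\begin{lemma}[Row exchange]\label{lem:row}
Suppose every member of $\cQ$ is invertible. Let $Q\in\cQ$, let $\theta$ be bounded, and put $\Theta=Q^{-1}\theta Q$. For each $d$, $\theta(d)$ is the only $\lambda$ such that $\nu\Theta=\lambda\nu$ for some $\nu\in\cQ_d$.
\end{lemma}

\begin{proof}
The pair $(\nu,\lambda)=(Q_d,\theta(d))$ is a solution. Let $c=Q^{-1}1_{\{d\}}$, so that $c\ne0$ and $\Theta c=\theta(d)c$. Any solution satisfies
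$$\{\theta(d)-\lambda\}\,\nu(c)=0.$$
Let $\tilde Q$ be $Q$ with row $d$ replaced by $\nu$. Then $\tilde Q\in\cQ$ and $\tilde Qc=\nu(c)1_{\{d\}}$. Since $\tilde Q$ is invertible, $\nu(c)\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\textit{Part 1.} Let $\Theta'=(Q')^{-1}\theta_0'Q'$. For bounded $\psi$, put $h=(Q')^{-1}(h_0'\,Q'\psi)$. This function is bounded and jointly measurable, and $\bar h=\Theta'\psi$ by Fubini's theorem. Lemma~\ref{lem:pair}(1), applied in the second model, shows that $(\psi,h)$ is a bridge pair. Lemma~\ref{lem:pair}(2), applied in the first model, gives
$$
Q_d(\Theta'\psi)=\theta_0(d)\,Q_d(\psi)\quad\text{for $\P_D$-almost every }d.
$$
Let $\psi$ range over the indicators of a countable algebra that generates the Borel sets. Both sides are finite signed measures in $\psi$. Hence $Q_d\Theta'=\theta_0(d)Q_d$ for all $d$ outside a single null set. Since $Q_d\in\cQ_d$, Lemma~\ref{lem:row} applied to $\Theta'$ gives $\theta_0(d)=\theta_0'(d)$.

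For the variant stated after the theorem, let $p(d)$ and $p'(d)$ be the masses of the single atoms. Then $c=(Q')^{-1}1_{\{d\}}=1_{\{d\}}/p'(d)$, so $Q_d(c)=p(d)/p'(d)\ne0$. This replaces the last step of Lemma~\ref{lem:row}.

\textit{Part 2.} By Lemma~\ref{lem:pair}(1), $Q^{-1}(h_0\,Q1_{\{k\}})$ is a solution. Every dose has positive probability, so by Lemma~\ref{lem:pair}(2) every solution has $Q\bar h_k=\theta_0\,Q1_{\{k\}}$. Thus $Q\Theta=\theta_0Q$, and Lemma~\ref{lem:row} applies.

\textit{Part 3.} Put $\Theta=Q^{-1}\theta_0Q$ and exchange the two models in part 1. For $\P_{D'}$-almost every $d$, this gives $Q'_d\Theta=\theta_0(d)Q'_d$. The signed measure $\pi=Q'_dQ^{-1}$ has total mass one and satisfies $\{\theta_0-\theta_0(d)\}\pi=0$. Since $\theta_0$ is one-to-one, $\pi=\delta_d$, so $Q'_d=Q_d$. In both models, therefore, $\E[F(Y,D,Z,W)]=\E[(Q^{-1}F)(Y,R,Z,W)]$ for every bounded $F$, where $Q^{-1}$ acts on the dose argument.
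\end{proof}

\section{Necessity proof}\label{app:necessary}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
\textit{Part 1.} Take $v\ne0$ with $\sum_dv_dQ_d=0$. Comparing total masses gives $\sum_dv_d=0$. Choose $d_*$ with $v_{d_*}\ne0$. Let $U$ and $W$ be constant, let $Z$ be uniform on $\cD$, and let $p(d|z)$ be a positive nonsingular stochastic matrix. For small $|t|$, set
$$
\P(D=d|Z=z)=p(d|z)+t\,v_d\,p(d_*|z).
$$
This matrix is still positive, stochastic, and nonsingular, so Assumption~\ref{a:rel} holds. Let $Y^{(d)}=0$ for $d\ne d_*$, and let $Y^{(d_*)}$ be an independent Bernoulli variable with mean $1/\{2(1+tv_{d_*})\}$. Assumption~\ref{a:nc} holds with $h_0=\theta_0$. The probabilities
$$
\P(R=r|z)=\sum_dp(d|z)Q_d(\{r\}),\qquad \P(Y=1,R=r|z)=\tfrac12\,p(d_*|z)Q_{d_*}(\{r\})
$$
do not depend on $t$, whereas $\theta_0(d_*)$ does.

\textit{Part 2.} Choose $g$ and $d_*$ with $\E[g(D,W)|Z]=0$ and $\bar g(d_*)\ne0$. Rescale so that $|g|\le\kappa t$. Let $f(d,u)=\E[g(d,W)|U=u]$. Let $L(w,u)\in[0,1/\kappa]$ be a jointly measurable density of $\rho$ with respect to the law of $W$ given $U=u$. Put $s(d)=Q_d(\{d_*\})$, which equals $1$ at $d_*$ and $t$ elsewhere.

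In the first model, generate $Y^{(d)}\in\{\pm1\}$ from $(U,W)$ and independent noise, with conditional mean
$$f(d,U)\,L(W,U)/s(d)\in[-1,1].$$
Assumption~\ref{a:nc} holds with $h_0=g/s$, so $\theta_0(d_*)=\bar g(d_*)\ne0$. For every bounded $a$,
\begin{equation}\label{eq:fair}
\E[Y1\{R=d_*\}a(W)|Z]=\E[f(D,U)L(W,U)a(W)|Z]=\rho(a)\,\E[g(D,W)|Z]=0.
\end{equation}

In the second model, keep $(U,Z,W,R)$ and declare $R$ to be the true dose. Keep $Y^{(d)}$ and $h_0(d,\cdot)$ for $d\ne d_*$. Replace $Y^{(d_*)}$ by an independent fair sign and $h_0(d_*,\cdot)$ by zero. Since $(\varepsilon,W)\indep(R,Z)\mid U$, Assumption~\ref{a:nc} holds, and the dose response at $d_*$ is zero.

On $\{R\ne d_*\}$ we have $D=R$, so the two outcomes coincide. On $\{R=d_*\}$, both outcomes are fair signs given $(Z,W)$, by~\eqref{eq:fair}. The models are therefore equivalent.
\end{proof}

\section{Proofs for further kinds of misreporting}\label{app:further}

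\begin{proof}[Proof of Theorem~\ref{thm:never}]
In both classes, $Q'\psi$ is continuous for bounded $\psi$, and $\theta_0'$ is continuous. As $D'$ has full support, Lemma~\ref{lem:pair}(2) holds at every dose. Fix $d$ and put $\lambda=\theta'_0(d)$. Then
\begin{equation}\label{eq:refute}
Q'_d(\bar h-\lambda\psi)=0\quad\text{for every bridge pair.}
\end{equation}

\textit{Part 1.} For bounded $\psi$, write $\psi_\circ=\psi-\psi(0)$. Then $Q\psi(x)=\psi(0)+\int_0^xk(x,r)\psi_\circ(r)\,\mathrm dr$. This function is Lipschitz, and for almost every $x$,
$$
\partial_xQ\psi(x)=k(x,x)\psi_\circ(x)+\int_0^x\partial_xk(x,r)\psi_\circ(r)\,\mathrm dr.
$$
This is a Volterra equation of the second kind with a bounded kernel, and $k(x,x)$ is bounded away from zero. Its Neumann series converges uniformly. Two facts follow.
\begin{enumerate}
\item[(a)] Every $g\in\mathcal C^1$ equals $Qh$ for a bounded, jointly measurable $h$. Set $h(0,w)=g(0,w)$ and solve the Volterra equation on $(0,1]$.
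\item[(b)] If $Q\psi=0$ on $[0,d]$, then $\psi(0)=0$ and $\psi=0$ almost everywhere on $[0,d]$.
\end{enumerate}
Suppose $d>0$ and $\lambda\ne\theta_0(d)$. Choose $a\in(0,d)$ such that $\theta_0\ne\lambda$ on $[a,d]$, and let $\chi(r)=(r-a)_+$. The function $Q\chi$ is continuously differentiable and vanishes on $[0,a]$. Hence some $b\in C^1[0,1]$ satisfies $(\theta_0-\lambda)b=Q\chi$ on $[0,d]$.

By (a), choose $(\psi,h)$ with $Q\psi=b$ and $Qh=bh_0$. This is a bridge pair by Lemma~\ref{lem:pair}(1), and $Q(\bar h-\lambda\psi-\chi)=0$ on $[0,d]$. By (b) and the form of $Q_d'$,
$$Q'_d(\bar h-\lambda\psi)=Q'_d(\chi)>0,$$
which contradicts~\eqref{eq:refute}. Continuity handles $d=0$.

\textit{Part 2.} Extend $\theta_0$ to a $C^{t+1}$ diffeomorphism of $\mathbb R$ whose derivative is bounded and bounded away from zero. For any $\lambda\in[-1,1]$, let $x_\lambda=\theta_0^{-1}(\lambda)$ and
$$
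b(x)=\Big\{\int_0^1\partial\theta_0\big(x_\lambda+s(x-x_\lambda)\big)\,\mathrm ds\Big\}^{-1}.
$$
Then $b\in C^t[0,1]$ and $\{\theta_0(x)-\lambda\}b(x)=x-x_\lambda$. Choose bounded $(\psi,h_1)$ with $Q\psi=b$ and $Qh_1=bh_0$, and set
\begin{equation}\label{eq:unbiased}
h(r,w)=h_1(r,w)-\bar h_1(r)+\lambda\psi(r)+r-x_\lambda.
\end{equation}
Since $Q_x$ has mean $x$, we have $Qh=bh_0-b\theta_0+\lambda b+(x-x_\lambda)=bh_0$. So $(\psi,h)$ is a bridge pair, and $\bar h(r)-\lambda\psi(r)=r-x_\lambda$. With $\lambda=\theta_0'(d)$, equation~\eqref{eq:refute} gives $d=x_\lambda$. That is, $\theta_0(d)=\theta_0'(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:differential}]
Let $x_{jk}$ be the monomial that picks out entry $(j,k)$. Take the functions $a_p$ from the first model, with $a_1=1$. For each monomial $p$ and each $k\in\cD$, define the observed variable
$$
V_{p,k}=Y1\{R=k\}a_p(W)-\sum_j1\{R=j\}\,a_{x_{jk}p}(W).
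$$
In either model, write $A_p(u)=\E[a_p(W)|U=u]$. The conditional independence assumptions give
\begin{equation}\label{eq:rec}
\E[V_{p,k}|D=d,U=u,Z]=m(d,u)\,Q^u_{dk}\,A_p(u)-\sum_jQ^u_{dj}\,A_{x_{jk}p}(u).
\end{equation}
In the first model, $A_p(u)=p(\Theta^u)$ and $Q^u\Theta^u=m(\cdot,u)Q^u$. So~\eqref{eq:rec} vanishes, and $\E[V_{p,k}|Z]=0$.

The last identity also holds in the second model. By completeness and positivity, that model's version of~\eqref{eq:rec} vanishes for all $d$ and almost all $u$. Multiplying by the inverse of its reporting matrix gives
$$A'_{x_{jk}p}(u)=\Theta'^{\,u}_{jk}\,A'_p(u).$$
By induction on the degree, $A'_p(u)=p(\Theta'^{\,u})$ almost surely. Therefore
$$\E[p(\Theta'^{\,U'})]=\E[a_p(W)]=\E[p(\Theta^U)]$$
for every monomial $p$. Both random matrices are bounded, because $\cQ$ is a compact set of invertible matrices. Hence they have the same law.

By Lemma~\ref{lem:row}, the map $Q^{-1}\theta Q\mapsto\theta$ is well defined for $Q\in\cQ$ and $\theta\in[-1,1]^{\cD}$. Its graph is compact, so it is continuous. It sends $\Theta^U$ to $m(\cdot,U)$ in both models, which proves the claim.
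\end{proof}

\section{Algorithm derivation}\label{app:alg}

Write $\hat S$ and $\hat\tau$ for the sample versions of $S$ and $\tau$. Solving the ridge problem~\eqref{eq:loss} gives
$$\hat\Delta^2=\big\langle\hat\tau,\;\xi(\hat S\hat S^*+\xi)^{-1}\hat\tau\big\rangle.$$
The operator in this expression lies between $0$ and $I$. Hence $\hat\Delta^2$ is a convex quadratic in $\nu$ for fixed $\lambda$, and $\hat\Delta$ is 1-Lipschitz in $\lambda$.

Let $F:\mathbb R^n\to\mathcal G$ have columns $\Phi_i$. Then $\hat S\hat S^*=n^{-2}F\mathbf K_{ZZ}F^*$, $F^*F=\mathbf G$, and $F^*\hat\tau=\mathbf v$. The Woodbury identity gives $\xi(\hat S\hat S^*+\xi)^{-1}=I-F\mathbf MF^*$. Finally, $\|\hat\tau\|^2=\|\mu_\nu\|^2(\|\hat\mu_W\|^2+\lambda^2)$, which yields the formula in Algorithm~\ref{alg:main}.

\section{Consistency proofs}\label{app:rate}

\begin{proof}[Proof of Proposition~\ref{prop:primitive}]
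Fix $(d,\nu,\lambda)$ and let $\delta=|\lambda-\theta_0(d)|\le2$. If $\delta=0$, the zero pair works, so assume $\delta>0$. Each pair below is a bridge pair by Lemma~\ref{lem:pair}(1), and so are its scalar multiples.

\textit{Case 1.} Let $c=Q^{-1}1_{\{d\}}$, $\psi=c$, and $h=c\otimes h_0(d,\cdot)$. Then $\|(h,\psi)\|\le\|c\|(1+B_0^2)^{1/2}$ and $|\nu(\bar h-\lambda\psi)|=|\nu(c)|\,\delta$. With $\tilde Q$ as in Lemma~\ref{lem:row}, $|\nu(c)|=\|\tilde Qc\|\ge\sigma\|c\|$. Divide the pair by $\sigma\|c\|$.

\textit{Case 2.} Write $Q\psi=p\psi+K\psi$, where $p$ is the atom mass and $K$ is the density part. Constants $C$ do not depend on $(d,\nu,\lambda)$. The operator $K$ maps bounded functions boundedly to Lipschitz functions, and $Q^{-1}b=(b-KQ^{-1}b)/p$. Hence $Q^{-1}$ is bounded on $H^1$.

Let $b(x)=(1-|x-d|/\ell)_+$ with $\ell=c_0\delta$, for a small constant $c_0$. Put $\psi=Q^{-1}b$ and $h=Q^{-1}(bh_0)$. Since $H^1$ is an algebra, $\|(h,\psi)\|\le C\|b\|_{H^1}\le C\ell^{-1/2}$. With $g=(\theta_0-\lambda)b$,
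$$
\bar h-\lambda\psi=Q^{-1}g=g/p-Q^{-1}K(g/p).
$$
Because $\theta_0$ is Lipschitz, for small $c_0$ the function $g$ has constant sign and $|g|\le2\delta b$. Thus $|\nu(g/p)|\ge p_0\delta$. Also $\|K(g/p)\|_\infty\le2M\delta\ell/p_0$. Taking $c_0$ small enough gives $|\nu(\bar h-\lambda\psi)|\ge p_0\delta/2$. Multiply the pair by $2\delta^{1/2}/p_0$.

\textit{Case 3.} Use~\eqref{eq:unbiased} with $\psi=Jb$ and $h_1=(J\otimes I)(bh_0)$, so that $\bar h_1=J(b\theta_0)$. The $C^t$ norm of $b$ and the number $x_\lambda$ are bounded uniformly over $\lambda\in[-1,1]$. Hence so is $\|(h,\psi)\|$. Moreover, $|\nu(\bar h-\lambda\psi)|=|d-x_\lambda|\ge\delta/\|\partial\theta_0\|_\infty$. Multiply the pair by $\|\partial\theta_0\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Consider an average of $n$ independent copies of a Hilbert space vector with norm at most $M$. Its expected distance from its mean is at most $M/\sqrt n$. By McDiarmid's inequality, that distance is at most $M\{1+\sqrt{2\log(2/\eta)}\}/\sqrt n$ with probability at least $1-\eta/2$. Apply this to $\Phi\otimes\phi(Z)$ and to $\phi(W)$, with $M=\sqrt2$. With probability at least $1-\eta$,
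$$\|\hat S-S\|\le\sqrt\xi,\qquad\|\hat\mu_W-\mu_W\|\le\sqrt\xi.$$
On this event, for all $(q,\nu,\lambda)$,
$$
\big|\,\|\hat Sq-\hat\tau\|-\|Sq-\tau\|\,\big|\le\sqrt\xi\,\|q\|+\sqrt\xi.
$$
Evaluate each ridge objective at the minimizer of the other, and use $(x+y)^2+y^2\le4(x^2+y^2)$. This gives $\Delta\le2\hat\Delta+\sqrt\xi$ and $\hat\Delta\le2\Delta+\sqrt\xi$ for all $(\nu,\lambda)$. Since $(Q_d,\theta_0(d))$ is feasible in Algorithm~\ref{alg:main}, for every $d$,
$$
\Delta(\hat\nu_d,\hat\theta(d))\le2\big\{\hat\Delta(Q_d,\theta_0(d))+\sqrt\xi\big\}+\sqrt\xi\le4\Delta_*(\xi)+5\sqrt\xi.
$$

Let $(\psi,h)$ be a bridge pair with $f=(h,-\psi)\in\mathcal G$. Then $\langle f,Sq\rangle=\E[q(Z)\{h(R,W)-Y\psi(R)\}]=0$ for all $q$. Taking $q$ to be the minimizer in~\eqref{eq:loss},
$$
|\nu(\bar h-\lambda\psi)|=|\langle f,\tau(\nu,\lambda)-Sq\rangle|\le\|f\|\,\Delta(\nu,\lambda).
$$
Use the pair that Assumption~\ref{a:smooth} supplies at $(\hat\nu_d,\hat\theta(d))$. The last two displays give~\eqref{eq:rate}, and part 2 follows at once.

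For part 1, let $f=(h,-\psi)$ lie in the null space of $S^*$. As $\cH_Z$ is dense, $(\psi,h)$ is a bridge pair. Lemma~\ref{lem:pair}(2) gives $\langle f,\tau_d\rangle=0$ for almost every $d$, and continuity extends this to every $d$. So each $\tau_d$ lies in the closure of the range of $S$. The continuous functions $d\mapsto\Delta(Q_d,\theta_0(d))$ therefore decrease to zero as $\xi\downarrow0$. By Dini's theorem, the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
I construct two models in the class and compare them.

\textit{Construction.} Put $s=1/(4\sqrt n)$ and $\kappa=s^\beta/4$. All scalar variables take values $\pm1$. Let $D$ and $Z_2$ be independent fair signs, and set $Z=(Z_1,Z_2)$ with
$$
\E[Z_1|D,Z_2]=D/2,\qquad\E[U|D,Z]=\kappa D+sZ_2,\qquad\E[W|U,D,Z]=U/2.
$$
Let $L(w,u)=1/\{2\P(w|u)\}\le2$. For $\omega\in\{0,1/4\}$, generate $Y^{(d)}$ from $(U,W)$ and independent noise, with mean $\omega(U-\kappa d)L(W,U)$. Assumption~\ref{a:nc} holds with $h_0(d,w)=\omega(2w-\kappa d)$, which has norm at most one. The dose response is $\theta_0(d)=-\omega\kappa d$.

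\textit{Source condition.} Since $U$ is a fair sign, $\tau_d=\frac12\sum_u\E[\Phi|D=d,U=u]$. Let $q_0=1+2dZ_1$, so $\|q_0\|^2=20$. Given $D$, the variable $Z_1$ is independent of all the others, and $\E[q_0|D]=2\cdot1\{D=d\}$. Hence $Sq_0=\E[\Phi|D=d]$, and $\|Sq_0-\tau_d\|\le\sqrt2\kappa$.

Next let $q_1=q_0(1-\kappa dZ_2/s)$, so $\|q_1\|^2=20(1+\kappa^2/s^2)$. Given $D=d$, the second factor has mean one and is orthogonal to $U$. Hence $Sq_1=\tau_d$. In particular $\E[q_1g(D,W)]=\bar g(d)$ for every $g$, which gives Assumption~\ref{a:rel}. Using the better of $q_0$ and $q_1$, for $\xi\le1$,
$$
\Delta_*(\xi)^2\le20\xi+20\kappa^2\min(1,\xi/s^2)\le20\xi+20\kappa^2(\xi/s^2)^\beta\le25\xi^\beta.
$$

\textit{Testing.} The two models share the law of $(D,Z,W)$. When $\omega=0$, $Y$ is an independent fair sign. When $\omega=1/4$, we have $\E[Y1\{W=w\}|D,Z]=sZ_2/8$ and $\P(W=w|D,Z)\ge1/4$, so $|\E[Y|D,Z,W]|\le s/2$. The chi-squared divergence of one observation is thus at most $s^2/4$. The Kullback--Leibler divergence of the sample is at most $ns^2/4=1/64$, and by Pinsker's inequality the total variation distance is below $1/10$.

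The two dose responses differ by $\kappa/4$. In at least one model, therefore, any estimator errs by at least $\kappa/8\ge n^{-\beta/2}/128$ with probability at least $(1-1/10)/2>2/5$.
\end{proof}

\end{document}
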